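# A Short Convergence Proof for Wegman's Estimate of a Continuous Unimodal Density

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Wegman [13] extended Robertson's maximum likelihood estimate of a unimodal density [10] to the case of an unknown mode, by requiring the estimate to attain its maximum throughout an interval of fixed length $\epsilon>0$. His main theorem gives the almost sure limit of that interval, and hence of the estimate. This note gives a short proof whose only probabilistic ingredient is the Glivenko–Cantelli theorem.

Write $\lambda$ for Lebesgue measure and $I_t=[t-\frac12\epsilon,\,t+\frac12\epsilon]$. Let $\mathcal U_t$ be the class of nonnegative integrable functions $h$ such that each level set $[h>s]$, $s>0$, is empty or is an interval containing $I_t$. Put $\mathcal U=\bigcup_t\mathcal U_t$. A density in $\mathcal U_t$ equals its maximum throughout $I_t$, so it is bounded by $1/\epsilon$.

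Throughout, $y_1,y_2,\dots$ are independent observations from a distribution $P$ with a continuous unimodal density $f$.

**Definition.** A *maximum likelihood estimate* $\hat f_n$ is a density maximizing $\prod_{i\le n}h(y_i)$ among the densities $h\in\mathcal U$. Any $m_n$ with $\hat f_n\in\mathcal U_{m_n}$ is a *center mode*.

Wegman describes the limit through Brunk's conditional expectation [1] of $f$ given the lattice of intervals containing $I_t$. This is the square-integrable function $f_t$, unique up to null sets, whose sets $[f_t>s]$, $s$ real, are empty or are intervals containing $I_t$, and which satisfies

$$\int (f-f_t)\,\theta(f_t)\,d\lambda=0,\qquad \int_J(f-f_t)\,d\lambda\le0. \tag{1.1}$$

Here $\theta$ is any Borel function with $\theta(0)=0$ and $\theta(f_t)\in L_2$, and $J$ is any bounded interval containing $I_t$. Put $H(t)=\int f\log f_t\,d\lambda$ and $(\alpha,\beta)=[f>0]$.

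**Wegman's theorem** ([13], Theorem 5.1 and Section 6). *Suppose that $f$ increases strictly on $(\alpha,M]$, decreases strictly on $[M,\beta)$ and has finite entropy, and that $\frac12\epsilon<\min\{M-\alpha,\beta-M\}$. Then $H$ has a unique maximizer $m$. With probability one, $m_n\to m$, and $\hat f_n\to f_m$ uniformly outside every neighborhood of the two endpoints of $I_m$.*

The proof in [13] computes $f_t$ for every $t$ and finds the limit of the estimate along any convergent sequence of centers. It then shows that $H$ is unimodal, that $m_n$ stays bounded, and that two competing estimates eventually agree in the tails. Reiss [9] later gave consistency theorems for a large class of unimodal families. In the present problem $f$ generally lies outside the family. A general argument of Wald's type [12] therefore requires, besides compactness and integrability, a separate proof that the expected log likelihood has a unique maximizer.

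Our convergence proof rests instead on two observations. First, if $f$ is averaged over its most probable interval of length $\epsilon$, the resulting density is optimal in $\mathcal U$ at every level separately (Lemma 3.1). Second, one likelihood comparison shows that the total shortfall of $\hat f_n$ over all levels is small (Lemma 4.1). The use of level sets follows Polonik [7], [8]; further credits are in Section 7. The argument needs no entropy condition and allows $f$ to have plateaus, in which case $m_n$ approaches a set of centers.

**2. The estimate.** We first check that an estimate exists. For nonzero $v\in[0,\infty)^n$, let $h_{t,v}$ be the least member of $\mathcal U_t$ that is at least $v_i$ at each $y_i$. Its nonempty level sets are the convex hulls of $I_t\cup\{y_i:v_i>s\}$. Maximizing the likelihood amounts to maximizing $\prod v_i$ subject to $\int h_{t,v}\,d\lambda\le1$.

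As a function of $t$, this integral is continuous and piecewise linear, tends to infinity with $|t|$, and has corners only at the points $y_i\pm\frac12\epsilon$. So only these $2n$ centers, the ones used in [13], need be considered. For each of them the constraint on $v$ defines a compact set, so the maximum is attained. From now on we use only the maximizing property of $\hat f_n$.

Let $P_n$ be the empirical distribution. The *excess mass* of a bounded Borel set $J$ at level $s>0$, and its empirical version, are

$$e_s(J)=P(J)-s\lambda(J)=\int_J(f-s)\,d\lambda,\qquad e_{n,s}(J)=P_n(J)-s\lambda(J).$$

**Lemma 2.1.** *If $u\in\mathcal U$, not necessarily a density, is positive at $y_1,\dots,y_n$, then*

$$\int_0^\infty\big\{e_{n,s}[u>s]-e_{n,s}[\hat f_n>s]\big\}\,\frac{ds}{s}\le0. \tag{2.1}$$

*Proof:* The estimate is positive at the observations, because the uniform density on a long interval has positive likelihood. Let $z=\int u\,d\lambda>0$. Comparing $\hat f_n$ with the density $u/z$ gives

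$$\int\log(u/\hat f_n)\,dP_n\le\log z\le z-1=\int(u-\hat f_n)\,d\lambda .$$

Now substitute

$$\log\frac ab=\int_0^\infty(1_{a>s}-1_{b>s})\,\frac{ds}s,\qquad a-b=\int_0^\infty(1_{a>s}-1_{b>s})\,ds \tag{2.2}$$

on the left and right respectively, and interchange the integrals. ∎

**3. Level sets of the true density.** Let $C=\max f$ and $W(t)=P(I_t)$. The function $W$ is continuously differentiable and vanishes at $\pm\infty$. Denote its maximum by $\epsilon K$, and its nonempty compact set of maximizers by $\mathcal M$.

Fix $m\in\mathcal M$ and write $I_m=[L,R]$. Since $W'(m)=0$, the numbers $f(L)$ and $f(R)$ have a common value $c$. Moreover,

$$f\ge c\ \text{ on } I_m,\qquad f\le c\ \text{ off } I_m. \tag{3.1}$$

The first inequality follows from unimodality. For the second, suppose that $f(x)>c$ with, say, $x>R$. Then $f=c$ on $I_m$ and $f\ge c$ on $[L,x]$. Hence $P[x-\epsilon,x]>c\epsilon=W(m)$, which is impossible.

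Let $g=g_m$ be the density equal to $K$ on $I_m$ and to $f$ elsewhere. By (3.1), $c\le K$ and

$$G_s:=[g>s]=\begin{cases}[f>s], & 0<s<c,\\ I_m, & c\le s<K,\\ \emptyset, & s\ge K.\end{cases}$$

In particular $g\in\mathcal U_m$.

**Lemma 3.1.** *Let $J$ be empty or a bounded interval of length at least $\epsilon$. Then $e_s(J)\le e_s(G_s)$ for every $s>0$. If $J\ne\emptyset$ and $c\le s<K$, then*

$$e_s(G_s)-e_s(J)\ge(s-c)(\lambda(J)-\epsilon). \tag{3.2}$$

*Proof:* For $s<c$, the set $G_s$ is exactly where the integrand $f-s$ is positive. For $s\ge c$ we have $e_s(G_s)=\epsilon\max\{K-s,0\}\ge e_s(\emptyset)$. If $J\neq\emptyset$, then (3.1) gives $\int_J(f-c)\,d\lambda\le\epsilon(K-c)$. Subtracting $(s-c)\lambda(J)$ yields

$$e_s(J)\le\epsilon(K-s)-(s-c)(\lambda(J)-\epsilon),$$

and both assertions follow. ∎

For a density $h\in\mathcal U$, define its *shortfall* at level $s$ and its *total shortfall* by

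$$d_s(h)=e_s(G_s)-e_s[h>s],\qquad D(h)=\int_0^\infty d_s(h)\,ds .$$

By Lemma 3.1 these are nonnegative and do not depend on the choice of $m\in\mathcal M$. We have $d_s(h)\le2$, since $s\lambda[h>s]\le1$. Also $d_s(h)=0$ for $s\ge1/\epsilon$, where both level sets are empty. The total shortfall controls both the center and the density.

**Lemma 3.2.**

*i. If $h_n\in\mathcal U_{t_n}$ are densities and $D(h_n)\to0$, then $W(t_n)\to\epsilon K$.*

*ii. Every density $h\in\mathcal U_t$ satisfies $\int(h-g)^2d\lambda\le2D(h)+2C|t-m|/\epsilon$.*

*Proof:* i. Fix $0<a<b<K$, taking $a>c$ if $c<K$. Choose $s_n\in[a,b]$ with

$$r_n:=d_{s_n}(h_n)\le D(h_n)/(b-a),$$

so that $r_n\to0$. Put $J_n=[h_n>s_n]$. By Lemma 3.1,

$$e_{s_n}(J_n)\ge e_{s_n}(I_m)-r_n=\epsilon(K-s_n)-r_n. \tag{3.3}$$

For large $n$ this is positive, so $J_n$ is nonempty and contains $I_{t_n}$.

Suppose $c<K$. Then (3.3) gives $P(J_n)\ge\epsilon K-r_n$, and (3.2) gives $\lambda(J_n\setminus I_{t_n})\le r_n/(a-c)$. Hence

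$$W(t_n)\ge\epsilon K-r_n-Cr_n/(a-c)\longrightarrow\epsilon K .$$

The case $c=K$ arises only when $f$ has a flat top. Then $G_{s_n}=[f>s_n]$, so $e_{s_n}(J_n\setminus I_{t_n})\le e_{s_n}(G_{s_n})$. This says that $e_{s_n}(I_{t_n})\ge-r_n$. Thus $\liminf W(t_n)\ge\epsilon a$, and $a$ may be taken arbitrarily close to $K$.

ii. By Fubini's theorem, $\int_0^\infty e_s[h>s]\,ds=\int(fh-\frac12h^2)\,d\lambda$, and likewise for $g$. Therefore

$$\tfrac12\int(h-g)^2d\lambda=D(h)+\int(f-g)(h-g)\,d\lambda .$$

The function $f-g$ vanishes off $I_m$ and has integral zero, while $g$ is constant on $I_m$. So the last integral equals $\int_{I_m}(f-K)(h-h(t))\,d\lambda$. This integrand vanishes on $I_t$ and is bounded by $C/\epsilon$, and $\lambda(I_m\setminus I_t)\le|t-m|$. ∎

**4. Convergence of $D(\hat f_n)$.** Let $\Delta_n$ be the supremum of $|P_n(J)-P(J)|$ over all intervals $J$. By the Glivenko–Cantelli theorem, the event $\Omega'=[\Delta_n\to0]$ has probability one.

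Taking $u=g$ in (2.1) and replacing $P_n$ by $P$ would cost up to $2\Delta_n$ at each level, and $ds/s$ is not integrable at zero. We therefore use a competitor that takes its upper levels from $g$ and its tails from the estimate itself.

**Lemma 4.1.** *If $0<\delta<K$ and $P_n(G_\delta)\ge\frac12$, then*

$$D(\hat f_n)\le2\delta+\frac1\epsilon\Big\{\delta\lambda(G_\delta)+2\Delta_n\log\frac1{\epsilon\delta}\Big\}. \tag{4.1}$$

*Proof:* Write $B=G_\delta$, $J_s=[\hat f_n>s]$ and $\gamma=\min\{\delta,\sup_B\hat f_n\}$. Since $B$ contains an observation, $\gamma>0$. Define

$$u=g\ \text{ on }B,\qquad u=\min\{\hat f_n,\gamma\}\ \text{ off }B .$$

Its level sets $U_s=[u>s]$ are as follows.

1. If $0<s<\gamma$, then $J_s$ meets $B$, and $U_s$ is the interval $B\cup J_s$.
2. If $\gamma\le s<\delta$, then $J_s$ misses $B$, and $U_s=B$.
3. If $s\ge\delta$, then $U_s=G_s$.

Thus $u\in\mathcal U_m$. It is positive at the observations, so (2.1) applies.

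In cases 1 and 2 we have $P_n(U_s)\ge P_n(J_s)$, by inclusion in the first and by $P_n(B)\ge\frac12$ in the second. In both, $\lambda(U_s)\le\lambda(J_s)+\lambda(B)$. Hence

$$e_{n,s}(U_s)-e_{n,s}(J_s)\ge-s\lambda(B)\qquad(0<s<\delta).$$

In case 3 the same difference is at least $d_s(\hat f_n)-2\Delta_n$, and it is zero for $s\ge1/\epsilon$. So (2.1) gives

$$\int_\delta^{1/\epsilon}d_s(\hat f_n)\,\frac{ds}s\le\delta\lambda(B)+2\Delta_n\log\frac1{\epsilon\delta}.$$

Since $d_s\ge0$, the left side is at least $\epsilon\int_\delta^{1/\epsilon}d_s(\hat f_n)\,ds$. The levels below $\delta$ contribute at most $2\delta$ to $D(\hat f_n)$. ∎

**Corollary 4.1.** *On $\Omega'$, $D(\hat f_n)\to0$.*

*Proof:* As $\delta\downarrow0$, we have $P(G_\delta)\to P[g>0]=1$ and, by dominated convergence, $\delta\lambda(G_\delta)\le\int\min\{g,\delta\}\,d\lambda\to0$. For each small $\delta$, therefore, (4.1) holds for all large $n$. Let $n\to\infty$ and then $\delta\downarrow0$. ∎

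**5. Convergence of the center mode and of the estimate.**

**THEOREM 5.1.** *Let $f$ be a continuous unimodal density and let $\epsilon>0$. With probability one, the following hold for every choice of the estimates and their center modes.*

*i. The distance from $m_n$ to $\mathcal M$ tends to zero.*

*ii. Along any subsequence on which $m_n$ converges to a point $m\in\mathcal M$, we have $\hat f_n\to g_m$ in $L_2$, and uniformly outside every neighborhood of the two endpoints of $I_m$.*

*Proof:* We work on $\Omega'$. Corollary 4.1 and Lemma 3.2(i) give $W(m_n)\to\max W$. This proves i, because $W$ is continuous and vanishes at $\pm\infty$. Lemma 3.2(ii) then gives the convergence in $L_2$.

For the uniform convergence, fix $r,\eta>0$. Since $f$ is continuous and vanishes at $\pm\infty$, it is uniformly continuous. So there is a positive $\rho\le\min\{r,\frac12\epsilon\}$ such that $|g_m(y)-g_m(x)|\le\eta$ whenever $|y-x|\le\rho$ and $x$ is farther than $r$ from both endpoints of $I_m$.

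Take such an $x$, and consider the intervals $(x-\rho,x)$ and $(x,x+\rho)$. The set $[\hat f_n\ge\hat f_n(x)]$ is an interval of length at least $\epsilon$ containing $x$, so it contains one of the two. The set $[\hat f_n>\hat f_n(x)]$ is empty or an interval omitting $x$, so it misses one of the two.

It follows that if $|\hat f_n(x)-g_m(x)|>2\eta$, then $|\hat f_n-g_m|>\eta$ on an interval of length $\rho$. This forces $\int(\hat f_n-g_m)^2d\lambda\ge\rho\eta^2$, which fails for all large $n$ in the subsequence. ∎

It remains to express the limit in Wegman's notation.

**Lemma 5.1.** *If $m\in\mathcal M$, then $f_m=g_m$. If $f$ has finite entropy, then $\mathcal M$ is the set of maximizers of $H$.*

*Proof:* The function $f-g_m$ has integral zero and vanishes off $I_m$, and $g_m$ is constant on $I_m$. So $g_m$ satisfies (1.1), and $f_m=g_m$. Finite entropy then makes $H(m)$ finite.

Let $t$ be arbitrary. We have $f_t\ge0$, since a unimodal function with a negative value is not square-integrable. Taking $\theta=1_{(s,\infty)}$ in (1.1) and letting $s\downarrow0$ gives $\int f_t\,d\lambda=P[f_t>0]$. If this number is less than one, then $H(t)=-\infty$. Otherwise $f_t$ is a density in $\mathcal U_t$, and (2.2) gives

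$$H(m)-H(t)=\int_0^\infty d_s(f_t)\,\frac{ds}s\ge\epsilon D(f_t)\ge0 .$$

The interchange of integrals is valid, possibly with value $+\infty$, because $\log g_m$ is $P$-integrable and $\log f_t$ is bounded above. Thus $m$ maximizes $H$. If $t$ also does, then $D(f_t)=0$, and Lemma 3.2(i), applied to a constant sequence, gives $t\in\mathcal M$. ∎

**Corollary 5.1.** *Suppose that $f$ increases strictly on $(\alpha,M]$ and decreases strictly on $[M,\beta)$, and that $\epsilon<\beta-\alpha$. Then $\mathcal M$ is a single point $m$. With probability one, $m_n\to m$, and $\hat f_n\to f_m$ in the senses of Theorem 5.1. If the entropy is finite, $m$ is the unique maximizer of $H$. In particular, Wegman's theorem holds.*

*Proof:* Let $m\in\mathcal M$. In (3.1) we have $c>0$, for otherwise $f$ would vanish off an interval of length $\epsilon$. Strict monotonicity then gives $f>c$ on $(L,R)$. Since $f\le c$ off $I_m$, it follows that $W(t)<W(m)$ for every $t\ne m$. Now apply Theorem 5.1 and Lemma 5.1. Finally, Wegman's condition on $\epsilon$ implies $\epsilon<\beta-\alpha$. ∎

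**6. Summary.** For a continuous unimodal density and fixed $\epsilon>0$, the center mode almost surely approaches the set of centers of the most probable intervals of length $\epsilon$. When there is only one such interval, as under Wegman's hypotheses, the estimate converges to $f$ averaged over that interval, uniformly away from its endpoints. Finite entropy is used only to describe the limiting center as the maximizer of $H$.

The auxiliary results of [13] on arbitrary prescribed centers are neither used nor reproved. The case $\epsilon=0$ is not treated.

**7. Acknowledgements.** The estimate, the theorem and the form of the limit are Wegman's [13]. Excess mass is due to Hartigan [4] and to Müller and Sawitzki [6].

The closest earlier method is Polonik's. He studied density estimates assembled from sets of maximal empirical excess mass [7], and identified them with maximum likelihood estimates under order restrictions [8]. That identification does not apply here, because the intervals of length at least $\epsilon$ do not form a lattice. Lemma 4.1 takes its place.

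Writing logarithmic and quadratic loss as mixtures of the same level-by-level losses is an instance of the representation of Ehm, Gneiting, Jordan and Krüger [3]. Jordan, Mühlemann and Ziegel [5] applied it to isotonic regression, and noted that simultaneous optimality generally fails for unimodal regression. Removing the normalization by subtracting the integral, as in Lemma 2.1, is a device found in Silverman [11]. The most probable interval of fixed length appears in Chernoff's work on the mode [2].
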